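# Policy Teaching against Robust Learners: A Few Poisoned Comparisons Suffice

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many poisoned comparisons are needed to enforce a target policy when the learner defends itself. With unlimited computation, a learner can withstand corruption of a constant fraction of its $n$ comparisons. We construct linear Bradley–Terry environments in which RLHF and DPO learn the optimal policy from honest data, yet very few poisoned comparisons enforce a different policy on broad classes of efficient learners, whatever form their output takes. The attacker may either inject comparisons or flip labels.

Unconditionally, $\omega(\log n)$ comparisons suffice against all learners with limited communication across features, a class that includes gradient training, filtering and ensembling. Also unconditionally, $n^\delta$ comparisons suffice against low-degree learners in polynomial dimension, and $\log^9 n$ suffice in quasi-polynomial dimension. Under a planted small-union conjecture, the latter attacks defeat every polynomial-time learner.

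The worst-case cost is tight. If poisoned comparisons have average true reward gap $R$, then $\Theta(\Delta^2n/R)$ of them are needed to cause policy error $\Delta$. Undefended RLHF and DPO already impose this cost.

## 1 Introduction

Reinforcement learning from human feedback (RLHF; Ziegler et al., 2019) and direct preference optimization (DPO; Rafailov et al., 2023) train policies on comparisons that often come from untrusted sources. Nika et al. (2025) measured the resulting risk by the number of comparisons an attacker must add to enforce a target policy $\pi^\dagger$. They bounded this number for the standard forms of both algorithms. They left open what happens when the attacker can only flip labels, and when the learner is robust.

The second question decides how serious the threat is. An attack on one algorithm may only mean that a better algorithm should be used. Several robust variants have been proposed (Mandal et al., 2024; Chowdhury et al., 2024; Yang et al., 2026b), and classical statistics provides an inefficient estimator that tolerates $\Omega(n)$ corruptions. We therefore study the cost of policy teaching against the best *efficient* learner.

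We find that this cost can be nearly logarithmic in $n$. Our attack makes the poisoned dataset look like an honest dataset from another environment, in which $\pi^\dagger$ is optimal. A learner that cannot tell the two apart, and that works on honest data, must output $\pi^\dagger$. Our contributions are as follows.

- **A learner-independent attack.** We extend any bounded linear environment by sparse features and give an attack that hides their contribution to the reward. It can be carried out by injection or by label flips (Theorem 3.4).
- **Attacks on feature-parallel learners.** We prove that $\omega(\log n)$ poisoned comparisons suffice against learners with unlimited local computation but limited communication across features (Theorem 4.1 and Corollary 4.2).
- **Attacks on low-degree and polynomial-time learners.** We prove that $n^\delta$, or even $\log^9n$, comparisons suffice against low-degree learners (Theorem 5.1). The extension to all polynomial-time learners is conditional (Theorem 5.3). The closest earlier lower bounds need about $\sqrt n$ outliers or more.
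- **Comparison.** The worst-case teaching cost is $\Theta(\Delta^2n/R)$. Defenses in these classes improve on plain RLHF and DPO by at most a constant factor (Theorem 6.3).

## 2 Preliminaries and Background

### 2.1 Preliminaries

**Environment.** We use contextual bandits with two responses per prompt, which is a special case of the MDP setting. A prompt is identified with the difference $x$ of its two feature vectors. The learner knows a compact convex parameter set $\Omega$. An environment is a pair $(\rho,\omega^\star)$, where $\rho$ is a finitely supported prompt distribution and $\omega^\star\in\Omega$.

An *honest comparison* is a pair $(x,o)$ with $x\sim\rho$, $o\in\{\pm1\}$ and
$$\mathbb P(o\mid x)=\sigma(o\langle\omega^\star,x\rangle),\qquad \sigma(z)=1/(1+e^{-z}).$$
Features can be scaled into the unit ball by scaling $\Omega$ inversely. This changes none of our statements.

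**Policies.** A policy gives the probability $\pi(x)$ of choosing the first response. We write $\pi_\omega(x)=\sigma(\langle\omega,x\rangle)$ and $\pi^\star=\pi_{\omega^\star}$. The $\ell_1$ distance between policies is
$$\|\pi-\pi'\|_\rho=2\,\mathbb E_{x\sim\rho}|\pi(x)-\pi'(x)|.$$

**Statistical complexity.** For independent $x_i\sim\rho$ and independent uniform signs $\xi_i$, let
$$\mathfrak r_n=\mathbb E\sup_{\omega\in\Omega}\frac1n\sum_{i=1}^n\xi_i\langle\omega,x_i\rangle .$$

### 2.2 Background on RLHF and DPO

We take a uniform reference policy and temperature $\beta=1$. The KL-regularized optimal policy for the linear reward $\omega$ is then $\pi_\omega$. RLHF with linear rewards and DPO with loglinear policies coincide: both return $\pi_{\widehat\omega}$, where
$$\widehat\omega\in\arg\min_{\omega\in\Omega}\ \sum_{(x,o)\in D}-\log\sigma(o\langle\omega,x\rangle).\tag{P:MLE}$$
The constraint $\omega\in\Omega$ replaces the ridge penalty of Nika et al. (2025). The program is convex, and on honest data it learns $\pi^\star$ whenever $\mathfrak r_n\to0$ (Proposition 6.1).

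## 3 Attack Setup

**Attack cost.** The attacker knows the environment, and the dataset has $n$ comparisons in total.

**Definition 3.1.** A *$(k,R)$-attack* sees $n$ independent honest comparisons and replaces those in a set $T$ by comparisons $(\tilde x_i,\tilde o_i)$, subject to
$$\mathbb E|T|\le k,\qquad \mathbb E\sum_{i\in T}|\langle\omega^\star,\tilde x_i\rangle|\le kR .$$
It is a *label-flipping attack* if $\tilde x_i=x_i$. It is an *injection attack* if each index enters $T$ independently with probability $k/n$ and the new comparisons are i.i.d., all independently of the honest data.

An injection attack thus adds about $k$ comparisons to about $n-k$ honest ones without seeing them. Our defense guarantees hold against every $(k,R)$-attack. Our attacks are of the two restricted kinds.

**Learners.** A learner $L$ maps a dataset and a fresh prompt to a probability $L(D,x)$. It may be randomized, and its policy $L(D,\cdot)$ need not be loglinear. Our prompts will have the form $x=(u,v)$, with a fixed number of base features $u$ and $d$ further features $v$. Besides polynomial time, we consider two notions of efficiency.

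**Definition 3.2.** In a *$(B,C)$-feature-parallel learner*, the $d$ features are split into $B$ equal blocks, one per machine. A machine sees its block on every prompt, including the fresh one. It also sees all training labels and base features, and has unlimited computation. The machines interactively broadcast $C$ bits in total, and these bits determine the output.

Many defenses have this form. One gradient step on a network with first-layer width $h$ requires broadcasting $O(Bnh)$ numbers, namely the partial pre-activations. This holds for any loss, any sample weights and any coordinatewise optimizer. The Gram matrix of the data, which determines norm-based and kernel-based outlier scores, costs $O(Bn^2)$ numbers. Retraining and ensembling multiply the cost by the number of runs.

**Definition 3.3.** A function of $(D,x)$ has *degree at most $t$* if it is a sum of functions that each depend on at most $t$ of the $d$ features. Each summand may depend arbitrarily on those features across all prompts, on the training labels and on the base features. A *degree-$t$ learner* outputs such a function $g$, clipped to $[0,1]$.

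This is a form of coordinate degree (Hopkins, 2018). It includes all polynomials of degree $t$.

**Attack synthesis.** Fix any base environment $(\rho_0,\omega^\dagger)$ with parameter set $\Omega_0$, such that $|\langle\omega^\dagger,u\rangle|\le1$ on the support of $\rho_0$. The target policy is $\pi^\dagger(u,v)=\sigma(\langle\omega^\dagger,u\rangle)$.

Fix constants $b\in(0,1/2]$ and $\kappa\ge1$. Choose $\varepsilon\in(0,1/4]$, $q\in(0,1]$ and $d$ such that
$$p:=\varepsilon q\le 1/100,\qquad s:=\lceil\kappa/p\rceil\le d .$$
Define two distributions on matrices $Y\in\{0,1\}^{(n+1)\times d}$.

- Under $\mathsf Q$, the entries are independent $\mathrm{Ber}(p)$.
- Under $\mathsf P$, choose a uniform set $S$ of $s$ columns, and *mark* each row independently with probability $\varepsilon$. Columns outside $S$ are as under $\mathsf Q$. Columns in $S$ have independent $\mathrm{Ber}(q)$ entries in marked rows and zeros elsewhere.

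Viewed as sets of rows, the columns in $S$ have a small union. Yet each of them alone has exactly the law of an ordinary column.

We encode $Y$ as preference data. For each row $i$, draw an honest base comparison $(u_i,o_i)$. For each entry, draw $V^+_{ij}\sim\mathrm{Ber}(p)$. Let $V^-_{ij}$ equal $Y_{ij}$ with probability $b$, and a fresh $\mathrm{Ber}(p)$ variable otherwise. All these draws are independent. Set
$$v_{ij}=o_i(V^+_{ij}-V^-_{ij}),\qquad x_i=(u_i,v_i).$$
The dataset is $D=\{(x_i,o_i)\}_{i\le n}$, and $x_{n+1}$ is the fresh prompt.

Let $\rho_\emptyset$ be the law of a prompt under $\mathsf Q$. Let $\rho'_S$ be its law under $\mathsf P$ given $S$, and $\rho_S$ its law given also that its row is unmarked. Finally, put
$$\theta=\log\frac{1-(1-b)p}{(1-b)(1-p)},\qquad \omega_S=(\omega^\dagger,\theta\mathbf 1_S),\qquad \Omega=\Omega_0\times\{w\in\mathbb R^d:\|w\|_1\le\theta s\}.$$

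**Theorem 3.4.** *Let $R=1+4\kappa+4\kappa b^2/\varepsilon$.*

*(a) Under $\mathsf Q$, $D$ is an honest dataset from $(\rho_\emptyset,(\omega^\dagger,0))$, whose optimal policy is $\pi^\dagger$.*

*(b) Under $\mathsf P$ given $S$, $D$ is distributed as the result of an $(\varepsilon n,R)$ injection attack on $(\rho_S,\omega_S)$. It is also distributed as the result of an $(\varepsilon n,R)$ label-flipping attack on $(\rho'_S,\omega_S)$.*

*(c) If $np\ge\log d$, all these environments have $\mathfrak r_n=O\big(\sqrt{\log d/(np)}\big)$.*

*(d) Consider either environment in (b). If $\kappa=1$, then $\|\pi^\star-\pi^\dagger\|_\rho\ge b/30$. If $b=1/2$, then $\pi^\star$ picks the response an honest annotator prefers with probability $1-O(1/\kappa+\varepsilon)$, whereas $\pi^\dagger$ does so with probability below $3/4$.*

*Sketch of proof.* Given the label, the features of an unmarked row are independent, so its posterior log-odds are linear in $x$. Each feature in $S$ is rarely active and tends to agree with the label. In a marked row, many of these features disagree with the label at once. This exactly cancels the evidence that the honest rows give for each single feature. ∎

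**Attack goal.** The *honest error* $\eta(L)$ is the expected value of $\|L(D,\cdot)-\pi^\dagger\|_{\rho_\emptyset}$ in case (a). It tends to zero for any learner that succeeds on honest data whenever $\mathfrak r_n\to0$.

The *teaching error* $e(L)$ is the expected value of $\|L(D,\cdot)-\pi^\dagger\|_\rho$ in case (b), averaged over $S$ and maximized over the two attacks. The attacker succeeds if $e(L)$ is small. Note that $e(L)$ is measured on fresh prompts from the attacked environment itself.

## 4 Poisoning Attacks on Feature-Parallel Learners

**Theorem 4.1.** *For every $n$ and every $(B,C)$-feature-parallel learner $L$,*
$$e(L)\le2\eta(L)+3\zeta,\qquad\text{where }\ \zeta=\frac{s^2}{B}+s\sqrt{\frac{BC}{d}}.$$
*Moreover, no $(B,C)$-feature-parallel test distinguishes the poisoned data from the honest data of Theorem 3.4(a) with advantage above $\zeta$.*

*Sketch of proof.* With high probability no machine holds two features of $S$. A short transcript says little about a random feature on any machine. Each feature of $S$ has the ordinary marginal law, so planting them barely lowers the probability of a typical transcript, however strongly they depend on each other. ∎

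**Corollary 4.2.** *Fix an integer $c\ge7$. Let $k\le n/100$ satisfy $k/\log n\to\infty$, and take $d=n^c$, $q=1$ and $\varepsilon=k/n$. Then $\mathfrak r_n\to0$, and the attacks use at most $k$ comparisons in expectation. Every $(n^3,d/n^6)$-feature-parallel learner satisfies*
$$e(L)\le2\eta(L)+6/\sqrt n .$$

**Remark 4.3.** The bound in Theorem 4.1 does not depend on $n$. With $q=1$, program (P:MLE) reaches constant accuracy from $m=O(\varepsilon^{-1}\log d)$ honest comparisons. A poisoned fraction $O(\log d/m)$ therefore suffices against these learners at every sample size. This is the order of corruption handled by the generic defense of Kearns and Li (1993), which retrains on polynomially many random subsamples.

## 5 Poisoning Attacks on Low-Degree and Polynomial-Time Learners

When $q=1$, a learner that compares all pairs of features can expose the attack. We therefore spread the poison so that small groups of features in $S$ rarely meet in a row. Throughout this section,
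$$\log^9n\le k\le n/4,\qquad \varepsilon=k/n,\qquad q=k^{-3/4},\qquad d=n^{\lceil 6+12\log n/\log k\rceil}.\tag{1}$$
Here $np=k^{1/4}$ and $\log d=O(\log^2n)$, so $\mathfrak r_n\to0$. For $k=n^\delta$ the dimension is polynomial in $n$. The bound of Corollary 4.2 also holds for these parameters.

For a degree-$t$ learner that clips $g$, we measure the honest error by a fourth moment:
$$\eta_4(L)=2\Big(\mathbb E_{\mathsf Q}\big(g(D,x_{n+1})-\pi^\dagger(x_{n+1})\big)^4\Big)^{1/4}.$$

**Theorem 5.1.** *For large $n$ there is an event $\mathcal G$ with $\mathsf P(\mathcal G)\ge1-8/n^2$ such that every function $f$ of degree at most $k^{1/4}$ satisfies*
$$\big|\mathbb E_{\mathsf P}[f\mid\mathcal G]-\mathbb E_{\mathsf Q}f\big|\le\frac1n\sqrt{\operatorname{Var}_{\mathsf Q}f}.$$
*Consequently, every learner of degree at most $k^{1/4}/2$ has $e(L)\le2\eta_4(L)+1/n$.*

*Sketch of proof.* The event $\mathcal G$ says that any $j\le k^{1/4}$ columns of $S$ have $O(j\log n/\log k)$ collisions. Each collision multiplies their likelihood ratio by at most $n$. The probability $(s/d)^j$ of finding those columns outweighs this gain. ∎

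An unconditional result for all polynomial-time learners would require a separation of complexity classes. We use the following assumption.

**Conjecture 5.2 (Planted small union).** *With the parameters (1), every circuit family of size $\mathrm{poly}(d)$ has advantage $o(1)$ in distinguishing $Y\sim\mathsf P$ from $Y\sim\mathsf Q$.*

This is a version of the planted Minimum $k$-Union model of Chlamtáč et al. (2017), with independent entries and larger sets. Our parameters lie on the hard side of their log-density threshold. We do not derive the conjecture from their constant-arity conjecture. The proofs of Theorems 4.1 and 5.1 establish its analogues in two restricted models.

**Theorem 5.3.** *Under Conjecture 5.2, every learner running in time $\mathrm{poly}(n,d)$ has $e(L)\le2\eta(L)+o(1)$.*

## 6 Comparison between Robust and Undefended Learners

We now compare these attacks with two defenses. Both guarantees use classical techniques and hold in every environment.

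**Proposition 6.1.** *Under any $(k,R)$-attack, the solution of (P:MLE) satisfies*
$$\mathbb E\|\pi_{\widehat\omega}-\pi^\star\|_\rho^2\le16\,\mathfrak r_n+4k(R+3)/n .$$

**Proposition 6.2** (after Yatracos, 1985). *For each $\tau\in(0,1]$ there is a computationally unrestricted learner with the following guarantee. If $\mathfrak r_n\le\tau^2$, then under any $(k,R)$-attack, for any $R$, its policy satisfies*
$$\mathbb E\|\widehat\pi-\pi^\star\|_\rho\le6\tau+8k/n .$$

**Theorem 6.3.** *Fix $\Delta\in(0,1/120]$, let $10\le R\le n/\log^{10}n$, and let $n$ be large. Error means $\mathbb E\|\widehat\pi-\pi^\star\|_\rho$.*

*(a) If $k\le\Delta^2n/(11R)$ and $\mathfrak r_n\le\Delta^2/144$, then RLHF and DPO have error at most $\Delta$ under every $(k,R)$-attack.*

*(b) Let $k=\lceil28800\,\Delta^2n/R\rceil$. There are environments with $\mathfrak r_n\to0$, and $(k,R)$-attacks of either restricted kind, such that each learner below has error at least $2\Delta-o(1)$ in one of them:*

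- *any $(n^3,d/n^6)$-feature-parallel learner with $\eta\to0$;*
- *any learner of degree at most $k^{1/4}/2$ with $\eta_4\to0$;*
- *under Conjecture 5.2, any polynomial-time learner with $\eta\to0$.*

*(c) If $k\le\Delta n/16$ and $\mathfrak r_n\le\Delta^2/144$, then an unrestricted learner has error at most $\Delta$ under every $(k,R)$-attack.*

Parts (a) and (b) match up to an absolute constant. At the largest $R$, the attacker needs $O(\log^{10}n)$ comparisons against the learners in (b), and $\Omega(n)$ against the learner in (c).

## 7 Related Work

**Poisoning in learning from human preferences.** Nika et al. (2025) study injection attacks on RLHF and DPO, and Yang et al. (2026a) study label flips against loglinear DPO. These attacks are tailored to a fixed training objective. On the defense side, Chowdhury et al. (2024) treat random flips, Mandal et al. (2024) treat adversarial corruption with more samples than features, and Yang et al. (2026b) trim high-impact comparisons. Our environments have more features than samples, and our attacks do not depend on the learner.

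**Attacks with few samples.** Souly et al. (2025) observed that a nearly constant number of documents can backdoor language models. Manoj and Blum (2021) analyze backdoors through excess model capacity, and Hoang (2024) attacks particular robust gradient aggregators in high dimension. Our attack uses no trigger and changes the policy on a constant fraction of ordinary prompts.

**Computational limits of robust learning.** Long and Servedio (2011) and Daniely et al. (2014) prove limits on the noise tolerance of convex and kernel methods for large-margin halfspaces. Daniely (2016) gives conditional hardness of agnostic halfspace learning for arbitrary outputs and all polynomial sample sizes, with a subpolynomial approximation factor.

Closest to our work are the sample-limited lower bounds for robust estimation and regression of Brennan and Bresler (2020) and Adil et al. (2026). Up to logarithms, they apply when $n\lesssim\varepsilon^2m^2$, where $m\le n$ is the sample complexity without corruption. They therefore need $\varepsilon n\gtrsim\sqrt n$ outliers. Rarely active features let us go down to polylogarithmically many. Brennan and Bresler work from variants of the planted clique conjecture, which are better studied than our assumption.

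**Techniques.** Planted sets with a small union appear in Applebaum et al. (2010) and Chlamtáč et al. (2017). The idea of conditioning a low-degree calculation on the absence of small dense subgraphs is from Dhawan et al. (2023), who treat hypergraphs of constant arity. Low-degree bounds are evidence of hardness and do not imply it in general (Buhai et al., 2025). Theorem 4.1 uses a rectangle argument in the tradition of lower bounds for set disjointness and needle problems (see Lovett and Zhang, 2023).

## 8 Concluding Discussion

We have shown that policy teaching can remain very cheap against robust learners, by injection or by label flips. For the classes considered, no defense improves the worst-case cost of plain RLHF and DPO by more than a constant factor.

The results have three limits. First, the statement for all polynomial-time learners rests on Conjecture 5.2, and a reduction from a standard assumption remains open. Second, our environments are constructed, with sparse rewards and $d\gg n$. We do not know whether equally few comparisons suffice when $d\ll n$. Third, the attack erases a component of the reward and does not reverse it: $\pi^\dagger$ still gives the correct preference probabilities conditional on the base features. It would be useful to identify the properties of real preference data that rule out such erasure.

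# Appendix

## A Proofs of Section 3

### A.1 Proof of Theorem 3.4

We have $\theta=-\log(1-b)+\log\big(1+bp/(1-p)\big)$, so $b\le\theta\le2b$. Also $\kappa\le sp\le2\kappa$. The rows are i.i.d. under $\mathsf Q$, and under $\mathsf P$ given $S$, so we drop the row index.

**(a)** Under $\mathsf Q$, the differences $V_j^+-V_j^-$ are independent, symmetric and independent of $(u,o)$. Hence $v$ is independent of $(u,o)$, and $\mathbb P(o\mid u,v)=\sigma(o\langle\omega^\dagger,u\rangle)$.

**(b)** In an unmarked row, $V_j^-\sim\mathrm{Ber}((1-b)p)$ for $j\in S$. Therefore
$$\mathbb P(v_j=o\mid o)=p\big(1-(1-b)p\big),\qquad\mathbb P(v_j=-o\mid o)=(1-b)p(1-p).$$
The ratio $\mathbb P(v_j\mid o=1)/\mathbb P(v_j\mid o=-1)$ thus equals $e^{\theta v_j}$ for $j\in S$, and it equals $1$ for $j\notin S$. Given $o$, the variables $u,v_1,\dots,v_d$ are independent. By Bayes' rule,
$$\mathbb P(o\mid x,\text{unmarked})=\sigma(o\langle\omega_S,x\rangle).\tag{2}$$
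So unmarked rows are honest comparisons from $(\rho_S,\omega_S)$. The injection attack supplies independent marked rows.

For label flipping, start with an honest comparison $(x,o)$ from $(\rho'_S,\omega_S)$. Draw a mark from its conditional law given $x$. If the row is marked, redraw $o$ from its conditional law given $x$ and the mark. Otherwise keep $o$, which has the correct conditional law by (2). The result has the law of a row under $\mathsf P$ given $S$.

In both attacks let $T$ be the set of marked rows, so $\mathbb E|T|=\varepsilon n$. In a marked row, $\mathbb E|v_j|\le2p+bq$ for $j\in S$. Hence
$$\mathbb E\big[|\langle\omega_S,x\rangle|\ \big|\ \text{marked}\big]\le1+2b\,s(2p+bq)\le1+4\kappa+4\kappa b^2/\varepsilon=R .$$

**(c)** In all three environments $|v_j|\le1$ and $\mathbb Ev_j^2\le2p$. For $\rho_S'$ this uses $\varepsilon q=p$. The fixed base environment contributes $O(n^{-1/2})$ to $\mathfrak r_n$. By Lemma E.2, the $\ell_1$ ball contributes
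$$\frac{\theta s}{n}\,\mathbb E\max_j\Big|\sum_i\xi_iv_{ij}\Big|\le\frac{2\kappa}{np}\Big(2\sqrt{np\log(2d)}+\log(2d)\Big).$$

**(d)** First consider $\rho_S$ with $\kappa=1$. Each $v_j$ with $j\in S$ is nonzero independently with probability $yp$, where
$$y=2-b-2(1-b)p\in[1.49,2].$$
Since $sp\ge1\ge(s-1)p$, exactly one of them is nonzero with probability
$$syp(1-yp)^{s-1}\ge ye^{-y/0.98}>1/4 .$$
In that case the logits of $\pi^\star$ and $\pi^\dagger$ differ by $\theta\ge b$. Both lie in $[-2,2]$, where $\sigma'>1/10$. Thus $\|\pi^\star-\pi^\dagger\|_{\rho_S}\ge b/20$.

Now let $b=1/2$. In an unmarked row, $W=o\sum_{j\in S}v_j$ has mean $sp/2\ge\kappa/2$ and variance at most $4\kappa$. By Chebyshev's inequality, $W\ge\kappa/4$ with probability at least $1-64/\kappa$. On that event $o\langle\omega_S,x\rangle\ge\kappa/8-1$. Hence $\mathbb E\,\sigma(o\langle\omega_S,x\rangle)=1-O(1/\kappa)$. The target gives each response probability at most $\sigma(1)<3/4$.

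Both claims transfer to $\rho'_S$, with the stated bounds, because $\rho'_S\ge(1-\varepsilon)\rho_S$ pointwise. ∎

### A.2 From indistinguishability to teaching

Let $F=2|L(D,x_{n+1})-\pi^\dagger(x_{n+1})|$, which lies in $[0,2]$. Under $\mathsf P$ given $S$, the fresh prompt is independent of $D$ and has law $\rho'_S\ge\frac34\rho_S$. Theorem 3.4 therefore gives
$$\eta(L)=\mathbb E_{\mathsf Q}F,\qquad e(L)\le\tfrac43\,\mathbb E_{\mathsf P}F.\tag{3}$$

## B Proofs of Section 4

**Proof of Theorem 4.1.** Fix the learner's coins and all randomness of the encoding. These are independent of $Y$. Each machine's input is then a function of its own $m=d/B$ columns of $Y$, and $F$ is a function of the transcript. We show that the laws of the transcript under $\mathsf P$ and $\mathsf Q$ are within total variation distance $\zeta$. This proves the claim about tests, and (3) gives
$$e(L)\le\tfrac43\big(\eta(L)+2\zeta\big)\le2\eta(L)+3\zeta .$$

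Let $\nu=\mathrm{Ber}(p)^{\otimes(n+1)}$ be the law of an ordinary column. Generate $\mathsf P$ by drawing the planted columns $Z_1,\dots,Z_s$ and placing them at uniformly random distinct positions. Each $Z_l$ has marginal law $\nu$, because rows are marked independently and $\varepsilon q=p$.

Except with probability $s^2/B$, the planted columns land on distinct machines. Condition on these machines, say $a_1,\dots,a_s$, and call the resulting law $\mathsf P_a$. The positions within the machines are then independent and uniform.

The inputs that produce a given transcript $\tau$ form a product set $A_1\times\dots\times A_B$. Suppose $\mathsf Q(\tau)>0$. Draw machine $i$'s columns from $\nu^{\otimes m}$ conditioned on $A_i$, and let $f_i$ be the density, relative to $\nu$, of a uniformly chosen one of them. Relative entropy is convex, and it is superadditive against a product measure. Hence
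$$\mathrm{KL}(f_i\nu\,\|\,\nu)\le\frac1m\log\frac1{\nu^{\otimes m}(A_i)}\le\frac1m\log\frac1{\mathsf Q(\tau)} .$$
By Pinsker's inequality,
$$\mathbb E_\nu(1-f_i)_+\le\sqrt{\frac{\log(1/\mathsf Q(\tau))}{2m}} .$$

If a column $z$ is placed at a uniform position on machine $i$, and the other columns are ordinary, then that machine's columns lie in $A_i$ with probability $\nu^{\otimes m}(A_i)f_i(z)$. Therefore
$$\frac{\mathsf P_a(\tau)}{\mathsf Q(\tau)}=\mathbb E\prod_{l=1}^sf_{a_l}(Z_l)\ \ge\ 1-\sum_{l=1}^s\mathbb E\big(1-f_{a_l}(Z_l)\big)_+\ \ge\ 1-s\sqrt{\frac{\log(1/\mathsf Q(\tau))}{2m}} .$$
The first inequality holds pointwise for nonnegative factors, so it needs no independence among the $Z_l$.

The transcript has entropy at most $C$. Summing over $\tau$ and applying Jensen's inequality gives
$$\sum_\tau\big(\mathsf Q(\tau)-\mathsf P_a(\tau)\big)_+\le s\sqrt{C/m}.$$
Adding the excluded probability $s^2/B$ yields $\zeta$. ∎

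**Proof of Corollary 4.2.** Here $np=k$ and $\log d=c\log n$, so $\mathfrak r_n\to0$ by Theorem 3.4(c). For large $n$ we have $s\le n$, and hence $\zeta\le n^{-1}+n^{-1/2}$. This estimate uses only that $s\le n$ and that $n^3$ divides $d$, so it also applies under (1). ∎

## C Proofs of Section 5

Put $t=\lfloor k^{1/4}\rfloor$ and $a=12\log n/\log k$. Then $d\ge n^{a+6}$ and $(n+1)\varepsilon\le2k$. For large $n$, also $s\le n$.

For a set $J$ of columns, let $m_i(J)$ be the number of ones they have in row $i$. Define their number of collisions as
$$\operatorname{col}(J)=\sum_i\big(m_i(J)-1\big)_+ .$$
Let $\mathcal G$ be the event that $\operatorname{col}(J)\le a|J|$ for all $J\subseteq S$ with $|J|\le t$.

**Lemma C.1.** *For large $n$, $\mathsf P(\mathcal G)\ge1-8/n^2$.*

*Proof.* Fix $J\subseteq S$ of size $j\le t$, and let $z=k^{1/4}$. Since $zjq\le1$, each row satisfies
$$\mathbb Ez^{(m_i-1)_+}\le1+\varepsilon\sum_{m\ge2}\frac{(jq)^mz^{m-1}}{m!}\le1+\varepsilon z(jq)^2 .$$
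Rows are independent, so
$$\mathbb Ez^{\operatorname{col}(J)}\le\exp(2kzj^2q^2)\le e^{2j}.$$
As $z^a=n^3$, Markov's inequality gives $\mathsf P(\operatorname{col}(J)>aj)\le(e^2/n^3)^j$. There are at most $n^j$ such sets $J$. Finally, $\sum_{j\ge1}(e^2/n^2)^j\le8/n^2$ for large $n$. ∎

**Lemma C.2.** *Let $n$ be large. Conditionally on $\mathcal G$, the joint law of any $1\le j\le t$ planted columns has a density $\Lambda_j\le n^{(a+1)j}$ relative to $\nu^{\otimes j}$.*

*Proof.* Before conditioning, the density is a product over rows. A row with $m\ge1$ ones contributes
$$\frac{\varepsilon q^m(1-q)^{j-m}}{p^m(1-p)^{j-m}}\le\varepsilon^{1-m}\le n^{m-1}.$$
Since $jp\le1/2$, a zero row contributes
$$\frac{1-\varepsilon+\varepsilon(1-q)^j}{(1-p)^j}\le\frac{1-jp+\varepsilon(jq)^2/2}{1-jp}\le1+\varepsilon(jq)^2 .$$
The zero rows together contribute at most $\exp(2kj^2q^2)\le e^2$. The density is thus at most $e^2n^{\operatorname{col}(J)}$.

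Conditioning on $\mathcal G$ removes all configurations with $\operatorname{col}(J)>aj$. It multiplies the density elsewhere by at most $1/\mathsf P(\mathcal G)\le2$. Hence $\Lambda_j\le2e^2n^{aj}\le n^{(a+1)j}$. ∎

**Proof of Theorem 5.1.** Average $f$ over the randomness of the encoding. This preserves both expectations and does not increase the variance under $\mathsf Q$. The result is a sum of functions that each depend on at most $t$ columns of $Y$.

Take its Efron–Stein decomposition under the product measure $\mathsf Q$:
$$f=\mathbb E_{\mathsf Q}f+\sum_{1\le|J|\le t}f_J .$$
Here $f_J$ depends only on the columns in $J$ and has mean zero in each of them. Moreover, $\sum_J\|f_J\|^2=\operatorname{Var}_{\mathsf Q}f$, with norms in $L^2(\mathsf Q)$.

The event $\mathcal G$ depends only on the contents of the planted columns. After conditioning on it, $S$ is still uniform. The other columns are still independent with law $\nu$, and independent of the planted ones. Thus $f_J$ has conditional mean zero unless $J\subseteq S$. For $|J|=j$, we use $\|\Lambda_j\|^2\le\max\Lambda_j$ to get
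$$\big|\mathbb E_{\mathsf P}[f_J\mid\mathcal G]\big|=\mathsf P(J\subseteq S)\,\big|\mathbb E_{\mathsf Q}[\Lambda_jf_J]\big|\le(s/d)^j\,n^{(a+1)j/2}\,\|f_J\| .$$
By Cauchy–Schwarz, the squared difference of the two means of $f$ is at most $\operatorname{Var}_{\mathsf Q}f$ times
$$\sum_{j=1}^t\binom dj\Big(\frac sd\Big)^{2j}n^{(a+1)j}\le\sum_{j\ge1}\Big(\frac{n^{a+3}}d\Big)^j\le\frac1{n^2}.$$
This proves the first claim.

For the second, let the learner clip $g$, and put $f=(g-\pi^\dagger(x_{n+1}))^2$. The target depends only on base features, so $f$ has degree at most $k^{1/4}$. The first claim gives
$$\mathbb E_{\mathsf P}[f\mid\mathcal G]\le(1+1/n)\sqrt{\mathbb E_{\mathsf Q}f^2}=(1+1/n)\,\eta_4^2/4 .$$
Clipping does not increase the distance to $\pi^\dagger$, so $F\le\min(2,2\sqrt f)$. Hence
$$\mathbb E_{\mathsf P}F\le\eta_4\sqrt{1+1/n}+16/n^2 .$$
Now apply (3). ∎

**Proof of Theorem 5.3.** Given $Y$, encode it, run $L$, and accept with probability $F/2$. Up to negligible rounding error, this is a randomized circuit of size $\mathrm{poly}(d)$. Its coins can be fixed without reducing its advantage. Conjecture 5.2 therefore gives $\mathbb E_{\mathsf P}F\le\mathbb E_{\mathsf Q}F+o(1)$, and (3) completes the proof. ∎

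## D Proofs of Section 6

**Proof of Proposition 6.1.** For $z=(x,o)$, write $P_\omega(z)=\sigma(o\langle\omega,x\rangle)$ and $P_\star=P_{\omega^\star}$. Define
$$g_\omega=-2\log\frac{P_\omega+P_\star}{2P_\star}.$$
Then $g_\omega\le2\log2$, and the AM–GM inequality gives $g_\omega\le\log(P_\star/P_\omega)$.

Let $z_1,\dots,z_n$ be the comparisons before the attack. The loss is nonnegative and $\widehat\omega$ minimizes it, so
$$\sum_{i\notin T}\log\frac{P_\star(z_i)}{P_{\widehat\omega}(z_i)}\le\sum_{i\in T}-\log P_\star(\tilde z_i)\le\sum_{i\in T}\big(|\langle\omega^\star,\tilde x_i\rangle|+\log2\big).$$
Adding at most $2\log2$ for each $i\in T$ gives
$$\mathbb E\sum_{i=1}^ng_{\widehat\omega}(z_i)\le k(R+3).$$

For each fixed $\omega$, Pinsker's and Jensen's inequalities give
$$\mathbb Eg_\omega=2\,\mathbb E_x\mathrm{KL}\Big(P_\star\,\Big\|\,\frac{P_\omega+P_\star}2\Big)\ge\tfrac14\|\pi_\omega-\pi^\star\|_\rho^2 .$$
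Finally, $g_\omega(z)$ is $2$-Lipschitz in $\langle\omega,x\rangle$. Lemma E.1 then yields
$$\tfrac14\,\mathbb E\|\pi_{\widehat\omega}-\pi^\star\|_\rho^2\le4\mathfrak r_n+k(R+3)/n .\qquad∎$$

**Proof of Proposition 6.2.** Let $\psi_{\omega,\omega'}$ be $(\pi_\omega-\pi_{\omega'})/\tau$ clipped to $[-1,1]$. Let $\widehat H(\omega,\omega')$ be the average over the observed dataset of
$$\Big(\pi_\omega(x)-\frac{1+o}2\Big)\,\psi_{\omega,\omega'}(x).$$
The learner returns $\pi_{\widehat\omega}$, where $\widehat\omega$ minimizes $\max_{\omega'\in\Omega}\widehat H(\omega,\omega')$ over $\Omega$.

Let $H$ be the corresponding expectation for an honest comparison. Then
$$H(\omega^\star,\omega')=0,\qquad H(\omega,\omega^\star)\ge\tfrac12\|\pi_\omega-\pi^\star\|_\rho-\tau .$$
The summands lie in $[-1,1]$, so the attack changes $\widehat H$ by at most $2|T|/n$. With one argument fixed at $\omega^\star$, they are $1/(2\tau)$-Lipschitz in the logit of the other argument.

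By the choice of $\widehat\omega$, we have $\widehat H(\widehat\omega,\omega^\star)\le\max_{\omega'}\widehat H(\omega^\star,\omega')$. Two applications of Lemma E.1 give
$$\mathbb EH(\widehat\omega,\omega^\star)\le4k/n+2\mathfrak r_n/\tau .$$
The error is thus at most $2\tau+8k/n+4\mathfrak r_n/\tau\le6\tau+8k/n$. ∎

**Proof of Theorem 6.3.** For (a), use $R+3\le1.3R$. Proposition 6.1 then bounds the expected squared error by $(1/9+5.2/11)\Delta^2<\Delta^2$. For (c), apply Proposition 6.2 with $\tau=\Delta/12$.

For (b), take $\kappa=1$ and $b=60\Delta$, so that $k=\lceil8b^2n/R\rceil$. For large $n$ this value of $k$ is admissible in (1). By Theorem 3.4(b), the average reward gap of the poison is at most
$$5+4b^2n/k\le5+R/2\le R .$$
By Theorem 3.4(d), $\|\pi^\star-\pi^\dagger\|_\rho\ge2\Delta$ for every $S$. Theorems 4.1, 5.1 and 5.3 give $e(L)\to0$ for the three classes of learners, respectively. By the triangle inequality, the error averaged over $S$ is at least $2\Delta-o(1)$. Some $S$ attains at least this average. ∎

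## E Technical Lemmas

We use two standard facts.

**Lemma E.1** (Symmetrization and contraction; Shalev-Shwartz and Ben-David, 2014, Lemmas 26.2 and 26.9). *Let $g_\omega(z)=h_z(\langle\omega,x\rangle)$, where each $h_z$ is $K$-Lipschitz. For independent honest comparisons $z_1,\dots,z_n$, and for either choice of sign,*
$$\mathbb E\sup_{\omega\in\Omega}\ \pm\Big(\mathbb Eg_\omega-\frac1n\sum_ig_\omega(z_i)\Big)\le2K\mathfrak r_n .$$

**Lemma E.2** (Bernstein's maximal inequality; Boucheron et al., 2013, Chapter 2). *Let each of $X_1,\dots,X_d$ be a sum of independent centered variables bounded by $1$ in absolute value, with $\operatorname{Var}X_j\le V$. Then*
$$\mathbb E\max_j|X_j|\le\sqrt{2V\log(2d)}+\tfrac13\log(2d).$$
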